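# Learning to play Nash with arbitrary quasi distances: generic escape from saddle points and the role of the triangle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider players who minimize a potential in turn on complete Riemannian manifolds and pay the square of a cost to change. Suppose that the costs are quasi distances comparable to the Riemannian distances, with no smoothness or symmetry, and that the proximal weights are bounded above and away from zero. Fix any probability distribution of initial profiles. We prove that, for a Baire generic $C^2$ potential with compact sublevel sets, the play is almost surely unique and converges linearly to a nondegenerate local minimizer, hence to a strict local Nash equilibrium. The triangle inequality is essential. For every $\varepsilon>0$ we construct a cost that satisfies it up to the factor $1+\varepsilon$ and for which open sets of potentials and initial profiles lead to a saddle point that is not a local Nash equilibrium.

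**Key words:** Nash equilibrium; potential game; alternating proximal algorithm; quasi distance; saddle point; metric differentiation; genericity.

**MSC Subject Classification:** Primary: 65K10, 90C26, 91A26; Secondary: 37C20, 53C23.

## 1 Introduction.

**Which equilibrium do the players learn? Two questions.** Cruz Neto, Oliveira, Soares and Soubeyran [6] study two players of a potential game who move in turn on Hadamard manifolds. The mover minimizes the potential plus a multiple of the square of a cost to change. This cost is a quasi distance: it obeys the triangle inequality, but undoing a change may cost more than making it. Under the Kurdyka-Lojasiewicz property, they obtain convergence of bounded plays to a critical point, which they interpret as an inertial Nash equilibrium.

Such a point may be a saddle. It may even be the worst nearby action for one player, who stays only because leaving is costly. Moreover, the convergence proof in [6] never uses the triangle inequality for the costs. This suggests two questions.

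i) When the costs are arbitrary quasi distances, do the players typically learn a local Nash equilibrium of the original game?

ii) Does the triangle inequality have any effect on what they learn?

**Main results.** The answer to both is yes. Fix quasi distances comparable to the Riemannian distances, weights in a compact subinterval of $(0,\infty)$, and a distribution of initial profiles. Theorem 4.1 shows that, for a Baire generic $C^2$ potential with compact sublevel sets, almost every initial profile generates exactly one play, and that this play converges to a nondegenerate local minimizer. The number of players and the curvature are arbitrary. The weights need not be small, and the subproblems need not be convex.

Theorem 6.1 shows that this conclusion can fail on an open set of potentials if the triangle inequality is relaxed by any factor $1+\varepsilon$. Example 6.1 shows that "generic" cannot be replaced by "Morse", even for a symmetric distance.

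The mechanism is as follows. The triangle inequality forces a cost to have a *convex* tangent at almost every point. For convex tangent costs, the Hessian form at a saddle, evaluated on the difference of two plays, can only decrease. Hence a suitable small displacement of the saddle in a direction of negative curvature dislodges a fixed fraction of the plays that converged to it. A semicontinuity argument then removes all of them.

**Literature on costs to change.** Alternating proximal games go back to Attouch et al. [3], and their nonconvex theory to Attouch et al. [2]. Proximal methods with quasi distances were developed in [6], by Moreno et al. [13] and by Bento and Soubeyran [5]. Bento et al. [4] recently sharpened the rates of [2]. For nonconvex potentials these works identify the limit as a critical point or an inertial equilibrium, and do not exclude saddles.

**Literature on saddle points.** Almost sure avoidance of strict saddles was proved by Lee et al. [10] for the Euclidean proximal point method and block coordinate descent, and by Li et al. [11] for Euclidean proximal alternating minimization. Davis and Drusvyatskiy [7] treat weakly convex objectives. Muşat and Boumal [14, 15] treat the proximal point method on Hadamard manifolds and, in Euclidean space, with variable step sizes. For finite games, Swenson et al. [16] show that continuous time best replies reach a pure equilibrium in almost every potential game, from almost every starting point.

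The proximal results above use a Euclidean or Riemannian distance and a center-stable theorem for an update map that can be linearized at the saddle. With a quasi distance the update may be multivalued, discontinuous and constant on open sets, so that method is unavailable. To our knowledge, Theorem 4.1 is the first saddle avoidance theorem for general quasi distances. It does not contain the results above, which apply to every objective in their classes. By Example 6.1, no such statement is possible here.

Section 2 sets up the model, and Section 3 studies tangent costs. Section 4 proves the main theorem, and Section 5 interprets it for games. Section 6 contains the counterexamples, and Section 7 concludes.

## 2 Alternating play with costs to change: the model.

**Players and plays.** Let $M_1,\dots,M_m$, $m\ge1$, be connected complete Riemannian manifolds of positive dimension, with distances $d_i$. Let $Z=M_1\times\dots\times M_m$ carry the product distance $d$. We write a profile as $z=(z^i,z^{-i})$.

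Player $i$ has the loss $f_i(z^i)+\Psi(z)$. A unilateral move changes this loss and the potential $H=\sum_if_i+\Psi$ by the same amount, so only $H$ matters.

At time $k\ge0$ the mover is the player $i_k\equiv k+1\pmod m$. Given costs $C_i:M_i\times M_i\to\mathbb R_+$ and weights $\lambda_k$, put
$$c_k(z,z')=\frac1{2\lambda_k}C_{i_k}^2(z^{i_k},z'^{\,i_k})\quad\text{if }z'^{\,-i_k}=z^{-i_k},$$
and $c_k(z,z')=+\infty$ otherwise. Define
$$V_k^H(z)=\min_{z'}\{H(z')+c_k(z,z')\},\qquad P_k^H(z)=\arg\min_{z'}\{H(z')+c_k(z,z')\}.$$
An *$H$-play* is a sequence with $z_{k+1}\in P_k^H(z_k)$ for all $k\ge0$. For $m=2$ this is the algorithm of [6]. For $m=1$ it is the proximal point method.

**Hypotheses on the costs.** We use two assumptions.

$(\mathcal A)$ Each $C_i$ is continuous, $\alpha d_i\le C_i\le\beta d_i$ with $0<\alpha\le\beta$, and $0<t_1\le\lambda_k\le t_2$ for all $k$.

$(\mathcal T)$ $C_i(x,p)\le C_i(x,q)+C_i(q,p)$ for all $i$ and all $x,q,p\in M_i$.

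**Potentials.** Let $\mathcal H$ be the set of $C^2$ functions $H:Z\to\mathbb R$ with compact sublevel sets. Put
$$\|\psi\|=\sup_Z\big(|\psi|+\|\operatorname{grad}\psi\|+\|\operatorname{Hess}\psi\|\big).$$
The metric $\min\{1,\|H-H'\|\}$ makes $\mathcal H$ complete. A property is *generic* if it holds on a countable intersection of open dense sets. A *saddle* is a nondegenerate critical point that is not a local minimizer.

**Definition 2.1.** Let $\bar\lambda_i$ be the upper limit of $\lambda_k$ along the times with $i_k=i$. A profile $s$ is a *stable equilibrium* if $\operatorname{grad}H(s)=0$, $\operatorname{Hess}H(s)$ is positive definite, and
$$H(s)<H(p,s^{-i})+\frac1{2\bar\lambda_i}C_i^2(s^i,p)\qquad\text{for all }i\text{ and all }p\ne s^i.$$

Thus $s$ is a strict local Nash equilibrium of the original game. It is also a strict inertial Nash equilibrium against all unilateral deviations, large or small.

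## 3 Quasi distances on manifolds: tangent costs.

### 3.1 Metric differentiation.

The first lemma is the asymmetric form of Kirchheim's theorem [9]. We claim no novelty for it. The proof uses distance functions, as in Ambrosio and Kirchheim [1].

**Lemma 3.1.** *Let $C\ge0$ satisfy the triangle inequality on an open Euclidean ball, and let $C(x,p)\le\Lambda|p-x|$. For almost every $x$ there is a sublinear function $F_x\ge0$ such that*
$$r^{-1}C(x+ru,x+rv)\to F_x(v-u)\quad\text{as }r\downarrow0,\tag{3.1}$$
*uniformly for bounded $u,v$.*

*Proof.* The triangle inequality makes $C$ $\Lambda$-Lipschitz in each variable. Take a dense sequence $(q_j)$ and put $g_j=C(q_j,\cdot)$. Then $C(x,p)=\sup_j(g_j(p)-g_j(x))$. By Rademacher's theorem,
$$F_y(w)=\sup_j\langle\nabla g_j(y),w\rangle$$
is defined for almost every $y$, and it is sublinear in $w$.

Let $x$ be a point of differentiability of every $g_j$ and a Lebesgue point of $y\mapsto F_y(w)$ for every rational $w$. Fix rational $u,v$ and put $w=v-u$. Since $C(x+ru,x+rv)\ge g_j(x+rv)-g_j(x+ru)$, the lower limit in (3.1) is at least $F_x(w)$.

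For almost every $y$, integration of the $g_j$ along a segment gives
$$C(y,y+rw)\le r\int_0^1F_{y+trw}(w)\,dt .$$
Average this over the ball of radius $\varepsilon r$ about $x+ru$. By the Lebesgue point property, the upper limit in (3.1) is at most $F_x(w)+2\Lambda\varepsilon$. Let $\varepsilon\to0$. The Lipschitz bound extends the convergence to all $u,v$, locally uniformly. ■

Assume $(\mathcal A)$ and $(\mathcal T)$. Work in a small product chart of $Z$, with values in $\mathbb R^n=E_1\oplus\dots\oplus E_m$ and projections $\pi_i$. Call $s$ *regular* if (3.1) holds for every $C_i$ at $s^i$, and write $F_i$ for the tangent costs. Almost every point is regular, and each $F_i^2$ is convex.

**Lemma 3.2.** *Let the origin be regular, let $r_\nu\downarrow0$, and let $z_+^\nu\in P_{k_\nu}^{H^\nu}(z^\nu)$ with $i_{k_\nu}=i$ and $\lambda_{k_\nu}\to\lambda$. Suppose that $z^\nu/r_\nu\to u$ and $z_+^\nu/r_\nu\to u+v$. Suppose also that $r_\nu^{-2}(H^\nu(r_\nu\,\cdot)-a_\nu)\to G$ locally uniformly, for some constants $a_\nu$. Then $v$ minimizes $G(u+\cdot)+F_i^2/(2\lambda)$ on $E_i$.*

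*Proof.* Compare $z_+^\nu$ with $z^\nu+r_\nu v'$, where $v'\in E_i$. Divide by $r_\nu^2$ and use (3.1). ■

### 3.2 A comparison inequality.

For a positive definite form, the next lemma is the nonexpansiveness of proximal maps (Moreau [12]). We need it for indefinite forms.

**Lemma 3.3.** *Let $Q$ be any quadratic form on $\mathbb R^n$, and let $\phi$ be convex on a subspace $E$. Let $u,u'\in\mathbb R^n$, $v,v'\in E$ and $\bar v=(v+v')/2$. Suppose that*
$$\tfrac12Q(u+v)+\phi(v)\le\tfrac12Q(u+\bar v)+\phi(\bar v),\qquad \tfrac12Q(u'+v')+\phi(v')\le\tfrac12Q(u'+\bar v)+\phi(\bar v).$$
*Then $Q\big((u+v)-(u'+v')\big)\le Q(u-u')$.*

*Proof.* Add the inequalities and use $2\phi(\bar v)\le\phi(v)+\phi(v')$. This gives
$$Q(u+v)+Q(u'+v')\le Q(u+\bar v)+Q(u'+\bar v).$$
Apply the parallelogram identity to both sides. The terms $\frac12Q(u+u'+2\bar v)$ cancel. ■

## 4 Alternating proximal algorithms.

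We assume $(\mathcal A)$ throughout this section, and $(\mathcal T)$ from Section 4.3 on. Until the proof of Theorem 4.1, $K\subset Z$ is a fixed compact set of initial profiles and $\mu$ is a finite Borel measure on $K$. Let $R_k(H,z_0)$ be the set of profiles reached at time $k$ by $H$-plays from $z_0$.

We use three elementary facts.

(F1) If $H^\nu\to H$ and $z_0^\nu\to z_0$, then any $H^\nu$-plays from $z_0^\nu$ have a subsequence converging term by term to an $H$-play from $z_0$. The same holds for a single move. This follows from compactness of sublevel sets and continuity of the costs.

(F2) If $P_k^H(z)=\{z'\}$, and $\psi^\nu\to0$ are constant on a fixed neighbourhood of $z'$, then $P_k^{H+\psi^\nu}(z)=\{z'\}$ for large $\nu$. This follows from (F1).

(F3) Let $\mathcal X\subset\mathcal H$, and let $\Gamma$ be closed in $\mathcal X\times K$, with sections $\Gamma(H)$. By dominated convergence, $\mu(\Gamma(H')\setminus\Gamma(H))\to0$ as $H'\to H$ in $\mathcal X$. In particular, $H\mapsto\mu(\Gamma(H))$ is upper semicontinuous.

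### 4.1 Convergence to a critical point.

The following estimates are variants of the descent estimates in [2, 6].

**Lemma 4.1.** *Let $H_0\in\mathcal H$ and let $Y$ be compact. There is $c>0$ such that, if $\|H-H_0\|\le1$, every $H$-play contained in $Y$ satisfies*
$$H(z_{k+1})+c\,d^2(z_k,z_{k+1})\le V_k^H(z_k)\le H(z_k)-c\|\operatorname{grad}_{i_k}H(z_k)\|^2,\tag{4.1}$$
$$c\|\operatorname{grad}H(z_k)\|^2\le H(z_k)-H(z_{k+m}).\tag{4.2}$$
*If the critical points of $H$ in $Y$ are nondegenerate, the play converges to one of them at a linear rate.*

*Proof.* The first inequality of (4.1) follows from $C_i\ge\alpha d_i$. For the second, test with $\exp_{z_k}(-t\operatorname{grad}_{i_k}H(z_k))$ for a small fixed $t$, and use $C_i\le\beta d_i$.

By (4.1), for $k\le l<k+m$ both $d(z_k,z_l)$ and $\|\operatorname{grad}_{i_l}H(z_l)\|$ are at most a constant times $(H(z_k)-H(z_{k+m}))^{1/2}$. Each function $\|\operatorname{grad}_iH\|$ is Lipschitz on $Y$. This gives (4.2), after decreasing $c$.

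Thus steps and gradients tend to zero. If the critical points are nondegenerate, they are finite in number, so the play converges to one of them, say $s$. Put $h_k=H(z_k)-H(s)\ge0$. For large $k$, nondegeneracy and (4.2) give
$$h_k\le c_1d^2(z_k,s)\le c_2(h_k-h_{k+m}).$$
Hence $h_k$ and $d(z_k,s)$ decay geometrically. ■

**The local setting.** Choose $H_0\in\mathcal H$ and $L>\max_KH_0+2$ such that the critical points of $H_0$ in $Y=\{H_0\le L\}$ are interior, nondegenerate and have distinct values. Such $H_0$ are dense. Indeed, Morse functions are dense (Hirsch [8, Chapter 6, Theorem 1.2]), and critical values can be separated by adding bump functions.

Let $\mathcal U$ be a small open ball about $H_0$. For $H\in\mathcal U$, all plays from $K$ stay in $Y$. The critical points of $H$ in $Y$ depend continuously on $H$ and keep their indices and the order of their values. Denote the saddles by $s_1(H),\dots,s_J(H)$, in decreasing order of value.

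Around each critical point choose a small product of coordinate balls $\Omega=\prod\Omega_i$. For $H\in\mathcal U$, its closure contains exactly one critical point $s=s(H)$. If $s$ is a local minimizer, we arrange that it is the unique minimizer of $H$ on $\overline\Omega$.

For a saddle, put $h=H-H(s)$. After shrinking $\Omega$ and $\mathcal U$, there are a unit vector $e$ and constants $\Lambda\ge1$, $\varepsilon_0>0$ with the following properties, for all $H\in\mathcal U$ and all plays from $K$.

(a) On $\Omega$ we have $\|\nabla^2H\|\le\Lambda$, $\langle\nabla^2H\,e,e\rangle<0$ and $|\nabla H(z)|\ge|z-s|/\Lambda$. On $\Omega_i$ we have $C_i(x,p)\ge|p-x|/\Lambda$.

(b) If $0\le h(z_{k+m})\le h(z_k)\le\varepsilon_0$, then $z_k\in\Omega$ and $|z_k-s|^2\le\Lambda\,(h(z_k)-h(z_{k+m}))$.

(c) If $z_k\in\Omega$, then $H(z_k)-V_k^H(z_k)\ge|\pi_{i_k}\nabla H(z_k)|^2/\Lambda$.

Property (c) is (4.1). For (b), inequality (4.2) puts $z_k$ near a critical point, and this point is $s$ because the critical values are separated. Then apply (a) and (4.2).

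When the weights are large, a play can jump away from a local minimizer. We therefore exclude ties. For a local minimizer $s=s(H)$ put
$$\Delta(H)=\min_i\ \inf_{p\notin\Omega_i}\Big\{H(p,s^{-i})+\frac1{2\bar\lambda_i}C_i^2(s^i,p)\Big\}-H(s).$$
This function is continuous. Let $\chi$ be a cutoff supported in $\Omega$ and equal to $1$ near $s$. For small $t$, adding $t\chi$ to $H$ changes $\Delta$ by $-t$. Hence the set $\mathcal U_0\subset\mathcal U$ on which $\Delta\ne0$ for every local minimizer in $Y$ is open and dense in $\mathcal U$.

Let $B_j(H)$ be the set of $z_0\in K$ from which some play converges to one of $s_1(H),\dots,s_j(H)$. Put $B_0(H)=\emptyset$.

**Lemma 4.2.** *Let $H\in\mathcal U_0$. If a play from $K$ converges to a local minimizer, its limit is a stable equilibrium. Moreover, $\{(H,z_0):z_0\in B_j(H)\}$ is closed in $\mathcal U_0\times K$.*

*Proof.* Suppose that $z_k\to s$, a local minimizer. Pass to the limit in the minimality of $z_{k+1}$, along times with $i_k=i$ and $\lambda_k\to\bar\lambda_i$. We obtain $\Delta(H)\ge0$, hence $\Delta(H)>0$. So $s$ is stable.

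Since $\Delta(H)>0$, there are a neighbourhood $N\subset\Omega$ of $s$ and a time $k_0$ such that $P_k^{H'}(z)\subset\Omega$ whenever $z\in N$, $k\ge k_0$ and $H'$ is near $H$. For small $\eta>0$ and $H'$ near $H$, the set $\{z\in\Omega:H'(z)<H(s)+\eta\}$ lies in $N$. An $H'$-play that is in this set at a time $k\ge k_0$ stays there and converges to $s(H')$.

Now let $(H^\nu,z_0^\nu)\to(H,z_0)$, with $H^\nu$-plays converging to saddles among the first $j$. By (F1), extract a limit $H$-play. Its values are at least $H(s_j(H))$. By the preceding paragraph, it cannot converge to a local minimizer. Thus it converges to one of the first $j$ saddles. ■

By (F3), the function $b_j(H)=\mu(B_j(H))$ is upper semicontinuous on $\mathcal U_0$.

### 4.2 Generic uniqueness of the play.

**Lemma 4.3.** *Let $\mathcal X\subset\mathcal H$ be a Baire space. Suppose that for each $H\in\mathcal X$ there is a finite set $\Sigma\subset Z$ with this property: if $\psi\in C_c^\infty(Z)$ is constant near each point of $\Sigma$, then $H+t\psi\in\mathcal X$ for small $|t|$. Then, for generic $H\in\mathcal X$, $\mu$-almost every $z_0$ generates exactly one play.*

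*Proof.* Let $\mathcal G_k$ be the set of $H\in\mathcal X$ for which the first $k$ moves are almost surely unique. We prove by induction that $\mathcal G_k$ is generic, starting from $\mathcal G_0=\mathcal X$.

Fix $\xi\in C_c^\infty(Z)$ and $\varepsilon>0$. By (F1) and (F3), the set
$$\mathcal O=\big\{H\in\mathcal X:\ \mu\{z_0:\ \xi\text{ has oscillation}\ge\varepsilon\text{ on }R_{k+1}(H,z_0)\}<\varepsilon\big\}$$
is open. Countably many functions $\xi$ separate points. So it suffices to approximate each $H\in\mathcal G_k$ by members of $\mathcal O$.

For such $H$, the profiles $z_1,\dots,z_k$ are almost everywhere defined Borel functions of $z_0$. Choose a fine locally finite grid in $\mathbb R$ that avoids $0$, $\xi(\Sigma)$ and the atoms of the distributions of $\xi(z_1),\dots,\xi(z_k)$. Let $I$ be a union of small closed intervals about the grid points. We can arrange that $I$ misses $\{0\}\cup\xi(\Sigma)$, and that
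$$\mu\{z_0:\ \xi(z_l)\in I\text{ for some }1\le l\le k\}<\varepsilon .$$
Take a smooth staircase function $\sigma$, locally constant outside $I$, with $\sigma(0)=0$ and $|\sigma(x)-x|<\varepsilon/4$. Put $\psi=\sigma\circ\xi$.

Consider $z_0$ outside the exceptional set just displayed. By (F2), the first $k$ moves for $H+t\psi$ are $z_1,\dots,z_k$ when $t$ is small. As $t\downarrow0$, every cluster point of $P_k^{H+t\psi}(z_k)$ minimizes $\psi$ on $P_k^H(z_k)$. On the set of these minimizers, $\xi$ has oscillation at most $\varepsilon/2$. By dominated convergence, $H+t\psi\in\mathcal O$ for small $t>0$. ■

### 4.3 Escape from a saddle.

From now on $(\mathcal T)$ holds. Fix $j$ and write $s(H)=s_j(H)$. We need this saddle to be a regular point. We must also prevent plays from landing on it in finite time.

**Lemma 4.4.** *Every nonempty open set $\mathcal V\subset\mathcal U$ contains a potential $H$ such that $s(H)$ is regular and, for $\mu$-almost every $z_0$, the play is unique and never equals $s(H)$.*

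*Proof.* Let $H\in\mathcal V$ and $s=s(H)$. Let $\chi$ be a cutoff supported in $\Omega$ and equal to $1$ near $s$. For $s'$ near $s$ put
$$\psi_{s'}(z)=-\chi(z)\langle\nabla H(s'),z-s\rangle .\tag{4.3}$$
Then $\psi_{s'}\to0$ as $s'\to s$, and $s(H+\psi_{s'})=s'$.

By Fubini's theorem, there are perfect compact sets $\Theta$ of regular points, arbitrarily close to $s$, each contained in a line parallel to $e$. By (4.3), we can choose $\Theta$ so that
$$\mathcal X=\{H\in\mathcal V:\ s(H)\in\Theta\}$$
is nonempty. This set is closed in $\mathcal V$, hence a Baire space. Lemma 4.3 applies to it with $\Sigma=\{s(H)\}$.

It remains to show that the open sets
$$\mathcal O_{k,\varepsilon}=\big\{H\in\mathcal X:\ \mu\{z_0:\ s(H)\in R_k(H,z_0)\}<\varepsilon\big\}$$
are dense in $\mathcal X$. We use induction on $k$. It suffices to approximate a potential $H\in\mathcal X$ whose plays are almost surely unique and avoid $s=s(H)$ before time $k$.

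Choose the support of $\chi$ so small that $z_0,\dots,z_{k-1}$ avoid it, outside a set of measure less than $\varepsilon$. Let $s'=s+te\to s$ within $\Theta\setminus\{s\}$. We claim that, for each nonexceptional $z_0$, eventually $s'\notin R_k(H+\psi_{s'},z_0)$.

For $k=0$ this is clear. For $k\ge1$, the first $k-1$ moves are eventually unchanged, by (F2). If $s\notin P_{k-1}^H(z_{k-1})$, the claim follows from (F1). Suppose instead that
$$s\in P_{k-1}^H(z_{k-1})\quad\text{and}\quad s'\in P_{k-1}^{H+\psi_{s'}}(z_{k-1}).$$
Adding the two minimality inequalities gives $\psi_{s'}(s')\le\psi_{s'}(s)$. But (a) gives
$$\psi_{s'}(s')-\psi_{s'}(s)=-t\langle\nabla H(s+te),e\rangle>0 .$$
This proves the claim. By dominated convergence, eventually $H+\psi_{s'}\in\mathcal O_{k,\varepsilon}$. ■

At a regular saddle put $A=\nabla^2H(s)$ and $Q(u)=\langle Au,u\rangle$. For $\delta>0$ consider the condition
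$$Q(v)+\lambda_k^{-1}F_{i_k}^2(v)\ge\delta|v|^2\qquad\text{for all large }k\text{ and all }v\in E_{i_k}.\tag{4.4}$$
The next proposition is the central step. The fraction $\gamma$ in it does not depend on the size of the perturbation.

**Proposition 4.1.** *For each $\delta>0$ there is $\gamma=\gamma(\delta,\Lambda,t_2,m)>0$ with the following property. Let $H\in\mathcal U$ have a regular saddle $s=s(H)$ satisfying (4.4). Let $S\subset K$ be a Borel set of profiles whose play is unique and converges to $s$ without reaching it. Then there are potentials $H'$ arbitrarily close to $H$, and Borel sets $S'\subset S$ with $\mu(S')\ge\gamma\mu(S)$, such that every $H'$-play from $S'$ reaches a value below $H'(s(H'))$.*

*Proof.* Translate the chart so that $s=0$. For a play from $S$ put
$$h_k=H(z_k)-H(s),\qquad \hat V_k=V_k^H(z_k)-H(s).$$
We have $h_k>0$, since otherwise (4.1) would make the play stop at $s$. By (a) and (b), for large $k$,
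$$|z_k|^2/\Lambda\le h_k\le\Lambda|z_k|^2.\tag{4.5}$$

*Step 1: the size of the moves.* We find $\kappa,\theta\in(0,1)$, depending only on $\delta,\Lambda,t_2,m$, such that for all large $k$
$$h_{k+1}\ge\kappa h_k,\qquad\text{and}\qquad \hat V_l\le\theta^3h_l\ \text{ for some }l\in\{k,\dots,k+m-1\}.\tag{4.6}$$

By (4.5), the vectors $z_{k+a}/|z_k|$, $0\le a\le m$, are bounded. Take any subsequence along which they and the weights converge and the movers are fixed. Call the limits $u_0,\dots,u_m$, so that $|u_0|=1$.

By Lemma 3.2, $v_a=u_{a+1}-u_a$ minimizes $Q(u_a+\cdot)+F_i^2/\lambda$ on $E_i$, where $i$ and $\lambda$ are the corresponding mover and limit weight. Differentiating along the ray through $v_a$ gives
$$\langle Au_{a+1},v_a\rangle+F_i^2(v_a)/\lambda=0.\tag{4.7}$$
By (a), this implies $|v_a|\le t_2\Lambda^3|u_{a+1}|$. Hence $|u_1|\ge(1+t_2\Lambda^3)^{-1}$. In view of (4.5), the first assertion of (4.6) holds with $\kappa=\frac12\Lambda^{-2}(1+t_2\Lambda^3)^{-2}$.

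Next, (4.7) and (4.4) give
$$\delta|v_a|^2\le Q(v_a)+F_i^2(v_a)/\lambda=-\langle Au_a,v_a\rangle ,$$
so $|v_a|\le|\pi_iAu_a|/\delta$. Let $g$ be the largest of the $m$ numbers $|\pi_iAu_a|$, where $0\le a<m$ and $i$ is the mover at step $a$. Then $|u_a-u_0|\le mg/\delta$. Every player moves once, so
$$\Lambda^{-1}\le|Au_0|\le\sqrt m\,(1+m\Lambda/\delta)\,g .$$
Thus $g\ge g_0:=[\Lambda\sqrt m(1+m\Lambda/\delta)]^{-1}$.

Consequently, for each large $k$, some $l\in\{k,\dots,k+m-1\}$ has $|\pi_{i_l}\nabla H(z_l)|\ge g_0|z_k|/2$. By (c) and (4.5), $h_l-\hat V_l\ge g_0^2h_l/(4\Lambda^2)$. So (4.6) holds with $\theta^3=1-g_0^2/(4\Lambda^2)$.

*Step 2: a level that many plays jump over.* Say that a play *clears* $\tau>0$ if, for some $l$,
$$\tau/\theta\le h_l\le\tau/\theta^2\qquad\text{and}\qquad\hat V_l\le\theta\tau.\tag{4.8}$$
Let $S_\tau\subset S$ be the set of initial profiles whose play clears $\tau$. Choose an integer $N$ with $\theta^N\le\kappa^m\theta^2$.

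Fix a play from $S$ and a large integer $\nu$. Apply (4.6) at the first $k$ with $h_k\le\theta^\nu$. We obtain $l$ with $\kappa^m\theta^\nu<h_l\le\theta^\nu$ and $\hat V_l\le\theta^3h_l$. The play clears every $\tau\in[\theta^2h_l,\theta h_l]$, and this interval contains one of $\theta^{\nu+1},\dots,\theta^{\nu+N}$.

Hence, for large $\nu$, the corresponding $N$ sets $S_\tau$ cover at least half of the measure of $S$. So there are arbitrarily small $\tau$ with
$$\mu(S_\tau)\ge\gamma\mu(S),\qquad\gamma=1/(2N).$$

*Step 3: moving the saddle below that level.* Put $R=1+\sqrt\Lambda/\theta$. Choose a smooth $\chi:\mathbb R^n\to[0,1]$ with compact support in $\{Q<2/\theta\}$, equal to $1$ near $\{|u|\le R,\ Q(u)\le2\}$. Put $\ell(u)=L_0-\langle Ae,u\rangle$, with $L_0$ so large that $\ell>0$ on the support of $\chi$ and on $\{|u|\le2R\}$. Define
$$\psi_\tau(z)=t\,\tau\,(\chi\ell)(z/\sqrt\tau)\ge0,\qquad H_\tau=H+\psi_\tau .$$
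We have $\|\psi_\tau\|=O(t)$, uniformly for small $\tau$. Fix $t\in(0,1)$ so small that $H_\tau$ lies in the prescribed neighbourhood of $H$, and in $\mathcal U$, and that $\theta+t\max(\chi\ell)\le1$.

As $\tau\to0$,
$$\tau^{-1}\big(H_\tau(\sqrt\tau\,u)-H(s)\big)\to G(u):=\tfrac12Q(u)+t\chi(u)\ell(u)$$
in $C^1$ on compact sets. Moreover,
$$G(u)\le\tfrac12Q(u-te)+G(te)\quad\text{for }|u|\le2R,\quad\text{with equality where }\chi=1.\tag{4.9}$$
Thus $\nabla G(te)=0$, and $G(te)=tL_0-t^2Q(e)/2>0$. By (a), the new saddle $s_\tau=s(H_\tau)$ satisfies $s_\tau/\sqrt\tau\to te$. In particular $H_\tau(s_\tau)>H(s)$ for small $\tau$.

Let $z_0\in S_\tau$, let $l$ be as in (4.8), and let $(z'_k)$ be any $H_\tau$-play from $z_0$. For small $\tau$ we have $H-H(s)<\tau/\theta$ on the support of $\psi_\tau$. So $\psi_\tau$ vanishes at $z_0,\dots,z_l$. Since $\psi_\tau\ge0$ and the $H$-play is unique, $z'_k=z_k$ for $k\le l$. For $k>l$,
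$$H(z'_k)\le H_\tau(z'_k)\le V_l^H(z_l)+\max\psi_\tau\le H(s)+\tau.\tag{4.10}$$

*Step 4: comparison of the two plays.* We claim that, for small $\tau$, all these $H_\tau$-plays fall below $H_\tau(s_\tau)$. Together with Step 2, this proves the proposition.

Suppose not. Choose a sequence $\tau\to0$, and for each $\tau$ a pair of plays as above that violates the claim. Property (b), applied to $H$ and to $H_\tau$, gives for $k\ge l$
$$|z_k|^2\le\Lambda\tau/\theta^2,\qquad|z'_k-s_\tau|^2\le\Lambda\tau/\theta^2 .$$
By telescoping, it also gives
$$\sum_{k\ge l}|z_k|^2\le m\Lambda\tau/\theta^2,\qquad\sum_{k\ge l}|z'_k-s_\tau|^2\le m\Lambda\tau/\theta^2 .$$

Pass to a diagonal subsequence along which, for every $a\ge0$, the mover $i_{l+a}$ is fixed, the weight $\lambda_{l+a}$ converges, and
$$z_{l+a}/\sqrt\tau\to u_a,\qquad z'_{l+a}/\sqrt\tau\to u'_a .$$
Then $u_0=u'_0$ and $|u_a|,|u'_a|\le R$. The bounds on the sums give $u_a\to0$ and $u'_a\to te$ as $a\to\infty$. By (4.10), $Q(u'_a)\le2$ for $a\ge1$, so $\chi(u'_a)=1$ for $a\ge1$.

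Put $v=u_{a+1}-u_a$, $v'=u'_{a+1}-u'_a$ and $\bar v=(v+v')/2$. By Lemma 3.2, $v$ minimizes $\frac12Q(u_a+\cdot)+\phi$ and $v'$ minimizes $G(u'_a+\cdot)+\phi$, for the same convex function $\phi=F_i^2/(2\lambda)$. Also $|u'_a+\bar v|\le2R$. By (4.9), the hypotheses of Lemma 3.3 hold with $u=u_a$ and $u'=u'_a-te$.

Therefore $Q(w_a)$ is nonincreasing, where $w_a=u_a-u'_a+te$. But $Q(w_0)=t^2Q(e)<0$, whereas $w_a\to0$. This is a contradiction. ■

### 4.4 Convergence to a local minimizer.

**Proposition 4.2.** *For each $j\le J$ and $\varepsilon>0$, the set $\{H\in\mathcal U_0:\ b_j(H)<\varepsilon\}$ is open and dense in $\mathcal U_0$.*

*Proof.* Openness follows from upper semicontinuity. We prove density by induction on $j$, starting from $b_0=0$.

Suppose that $b_j\ge\varepsilon$ on a nonempty open set $\mathcal V\subset\mathcal U_0$. By the induction hypothesis, we may shrink $\mathcal V$ so that $b_{j-1}<\varepsilon/2$ on it. Then
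$$\mu\big(B_j(H)\setminus B_{j-1}(H)\big)\ge\varepsilon/2\qquad\text{for all }H\in\mathcal V.\tag{4.11}$$
Choose a nonempty open set $\mathcal W\subset\mathcal V$, a cutoff $\chi$ supported in $\Omega$, and $\delta>0$, such that for every $H\in\mathcal W$ we have $\chi=1$ near $s(H)$ and
$$\tilde H=H-\delta\chi\,|\cdot-s(H)|^2\in\mathcal V .$$

We first show that (4.4) holds for every $H\in\mathcal W$ whose saddle $s$ is regular. Otherwise, for infinitely many $k$ there is a unit vector $v_k\in E_{i_k}$ with $Q(v_k)+F_{i_k}^2(v_k)/\lambda_k<\delta$. By (3.1), for a small fixed $r$ and all these $k$,
$$\tilde H(s+rv_k)+c_k(s,s+rv_k)\le\tilde H(s)-\delta r^2/4 .$$
If an $\tilde H$-play converged to $s$, testing with $z_k+rv_k$ would give $\tilde H(z_{k+1})<\tilde H(s)$ for some large $k$. This is impossible, because the values are nonincreasing. So no $\tilde H$-play converges to $s(\tilde H)=s$, which contradicts (4.11).

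Let $\gamma$ be given by Proposition 4.1 for this $\delta$, and let $b_*=\inf_{\mathcal W}b_j$. The set $\{H\in\mathcal W:\ b_j(H)<b_*+\gamma\varepsilon/4\}$ is nonempty and open. Choose $H$ in it as in Lemma 4.4.

Apply Proposition 4.1 to $B_j(H)\setminus B_{j-1}(H)$, with a null set removed. By (F3), we can take $H'\in\mathcal W$ so close to $H$ that
$$\mu(B_j(H')\setminus B_j(H))<\gamma\varepsilon/4 .$$
A play that falls below $H'(s_j(H'))$ cannot converge to any of the first $j$ saddles. Hence $S'$ is disjoint from $B_j(H')$, and (4.11) gives
$$b_j(H')\le b_j(H)-\gamma\varepsilon/2+\gamma\varepsilon/4<b_* .$$
This contradicts the definition of $b_*$. ■

We can now prove the main result.

**Theorem 4.1.** *Fix costs and weights satisfying $(\mathcal A)$ and $(\mathcal T)$, and a Borel probability measure $\mu$ on $Z$. For generic $H\in\mathcal H$:*

*(i) every play converges at a linear rate to a nondegenerate critical point, and has finite length;*

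*(ii) the set $B(H)$ of initial profiles from which some play fails to converge to a stable equilibrium is closed, and $\mu(B(H))=0$;*

*(iii) $\mu$-almost every initial profile generates exactly one play.*

*Proof.* Let $K$ be a closed ball in $Z$, and restrict $\mu$ to $K$. Take the union of the sets $\{H\in\mathcal U_0:\ b_J(H)<\varepsilon\}$ over all admissible $H_0$. By Proposition 4.2, this union is open and dense in $\mathcal H$.

For $H$ in it, Lemma 4.1 gives (i) for plays from $K$. Lemma 4.2 shows that $B(H)\cap K=B_J(H)$ is closed, and its measure is less than $\varepsilon$. Intersect over $\varepsilon=1/\nu$ and over balls of radius $\nu$ with a common center. This gives (i) and (ii).

Assertion (iii) follows from Lemma 4.3 with $\mathcal X=\mathcal H$ and $\Sigma=\emptyset$, applied on each ball. ■

## 5 Application: learning a local Nash equilibrium.

As in [6], suppose that a move takes a time proportional to its length. The total learning time is then proportional to the length of the play.

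**Corollary 5.1.** *Assume $(\mathcal A)$ and $(\mathcal T)$, and fix a countable set $D\subset Z$. For generic $H\in\mathcal H$ there is an open dense set of initial profiles, of full volume and containing $D$, from which every play converges in finite total time to a strict local Nash equilibrium.*

*Proof.* Apply Theorem 4.1 to a probability measure that dominates the Riemannian volume and has an atom at each point of $D$. ■

Thus the initial profile need not be random. It can be a given status quo. If the individual payoffs $f_i$ are fixed $C^2$ functions, genericity of $H$ is genericity of the joint payoff $\Psi$.

Corollary 5.1 covers, for example, the following costs.

i) Hiring and firing costs on a Euclidean space, of the type considered in [13]:
$$C(x,p)=\sum_a\big[c_a^+(p_a-x_a)_++c_a^-(x_a-p_a)_+\big],\qquad c_a^\pm>0 .$$

ii) Any nonreversible Finsler distance on a compact action space, such as a sphere defined by a resource constraint.

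iii) Costs for which returning to an old routine $o$ is discounted:
$$C(x,p)=\min\{d_i(x,p),\ \tfrac12d_i(x,o)+d_i(o,p)\}.$$

## 6 When the limit is a saddle point.

**Without the triangle inequality.** Lemma 4.1 uses only $(\mathcal A)$. We now show that Theorem 4.1(ii) needs more. The construction makes a product of linearized moves nilpotent. A nilpotent product of unstable matrices also appears, for another purpose, in [15, Remark 2.7].

**Theorem 6.1.** *Let $\varepsilon>0$, $m=2$ and $M_1=M_2=\mathbb R$. Give player 1 the weight $1$. Give player 2 the weight $1/3$ and the cost $C_2(y,q)=|q-y|$. There is a symmetric, translation invariant cost $C_1$, smooth off the diagonal and satisfying $(\mathcal A)$, such that*
$$C_1(x,p)\le(1+\varepsilon)\big(C_1(x,q)+C_1(q,p)\big)\qquad\text{for all }x,q,p,$$
*and with the following property. There are nonempty open sets $\mathcal V\subset\mathcal H$ and $O\subset\mathbb R^2$ such that, for every $H\in\mathcal V$, the play from every point of $O$ is unique and converges to a saddle $s(H)$ with $\partial_{yy}H(s(H))<0$. In particular, the limit is not a local Nash equilibrium.*

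*Proof.* *The cost.* Choose $\omega\in C_c^\infty(\mathbb R)$ with $\omega(0)=\omega'(0)=0$ and $\omega''\le1=\omega''(0)$. To obtain it, integrate twice an even $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta\le1=\zeta(0)$ and $\int_0^\infty\zeta=\int_0^\infty t\zeta(t)\,dt=0$.

For $k\in\mathbb Z$ put $\rho_k=3(2/5)^k$. Put $a_k=1,\ 13/7,\ 83/43$ according as $k\equiv0,1,2\pmod3$. Define
$$\phi(v)=\frac{v^2}2-\sum_{k\in\mathbb Z}a_k\eta^2\rho_k^2\;\omega\Big(\frac{|v|-\rho_k}{\eta\rho_k}\Big).$$
For small $\eta>0$ the summands have disjoint supports, and
$$(1+\varepsilon)^{-1}v^2\le2\phi(v)\le(1+\varepsilon)v^2 .$$
So $C_1(x,p)=\sqrt{2\phi(p-x)}$ satisfies $(\mathcal A)$ and the relaxed triangle inequality.

The function $\phi$ is $C^1$, and $1+\phi''\ge3/43$ away from $0$. With $\sigma=(2/5)^3$, it also satisfies
$$\phi(\sigma v)=\sigma^2\phi(v),\qquad\phi'(-\rho_k)=-\rho_k,\qquad\phi''(-\rho_k)=1-a_k .$$

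*The quadratic game.* Let $q(x,y)=\frac12x^2-xy-\frac14y^2$. Both subproblems are strongly convex. One round of play is $(x,y)\mapsto(x+v,y^+)$, where
$$v+\phi'(v)=y-x,\qquad y^+=\tfrac15\big(6y+2(x+v)\big).$$
Let $\bar z=(5,-1)$. After $k$ rounds, the play from $\bar z$ is at $(2/5)^k\bar z$, and the next move of player 1 is $v=-\rho_k$.

The derivative of that next round is
$$L_\gamma(X,Y)=\Big(X^+,\ \tfrac15(6Y+2X^+)\Big),\qquad X^+=X+\gamma(Y-X),\qquad\gamma=\frac1{2-a_k}.$$
In the first three rounds $\gamma=1,\ 7,\ 43/3$. We compute
$$L_1(X,5Y)=(5Y,8Y),\qquad L_7(5,8)=(26,20),\qquad L_{43/3}(26,20)=(-60,0).$$
Let $T$ be the map given by three rounds. Then $T(\bar z)=\sigma\bar z$, and $DT(\bar z)(X,Y)=(-12Y,0)$ is nilpotent.

Hence, in a suitable norm, there is a small closed ball $D$ centered at $\bar z$ that $\sigma^{-1}T$ maps into the concentric ball of half the radius. We may assume that three rounds of play from $D$ stay in $\{|u|\le10\}$.

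*Perturbation.* Let $H_*=q+g(y)$, where $g$ is smooth and convex, vanishes on $[-20,20]$, and is at least $y^2$ for large $|y|$. Then $H_*\in\mathcal H$. If $H$ is near $H_*$, its subproblems are uniformly strongly convex, so plays are unique. Moreover, $H$ has a saddle $s$ near $0$ with $\partial_{yy}H(s)<0$.

For $r=\sigma^j$, $j\ge0$, put $H_r(u)=r^{-2}(H(s+ru)-H(s))$. By translation invariance and the scaling of $\phi$, the substitution $z=s+ru$ turns $H$-plays into $H_r$-plays. On $\{|u|\le10\}$,
$$|\nabla H_r-\nabla q|\le10\,\|H-H_*\|,$$
uniformly in $j$. By strong convexity, the three-round map of $H_r$ is therefore close to $T$ on $D$, uniformly in $j$.

So, for $H$ near enough to $H_*$, three rounds map $s+\sigma^jD$ into $s+\sigma^{j+1}D$ for every $j\ge0$. Every play from $s+D$ converges to $s$. Finally, $s+D$ contains a neighbourhood $O$ of $\bar z$ that does not depend on $H$. ■

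**Without genericity.** The last example shows that Theorem 4.1(ii) does not hold for every Morse potential.

**Example 6.1.** Take one player on $\mathbb R^2$; an uncoupled second player could be added. Let $H(x)=x_1^2/2+W(x_2)$, where $W$ is a smooth Morse function equal to $-x_2^2/2$ near $0$ and to $x_2^2$ for large $|x_2|$.

Choose a positive function $\varrho$, smooth off the origin and homogeneous of degree zero, such that
$$\varrho^2(u)=\frac{u_1^2+2u_2^2}{u_1^2-u_2^2}\qquad\text{on the cone }\Gamma=\{|u_2|<u_1/2\}.$$
The map $\Phi(u)=\varrho(u)u$ is a bi-Lipschitz homeomorphism. So $C(x,p)=|\Phi^{-1}(x)-\Phi^{-1}(p)|$ is a distance satisfying $(\mathcal A)$ and $(\mathcal T)$.

In the variable $u$, the play is the Euclidean proximal point method for $H\circ\Phi$. This function has a Lipschitz gradient, so the subproblems are strongly convex for a small constant weight $\lambda$. Near $0$ in $\Gamma$ it equals $\frac12u_1^2+u_2^2$, and the move is
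$$u\mapsto\Big(\frac{u_1}{1+\lambda},\frac{u_2}{1+2\lambda}\Big).$$
This map preserves $\Gamma$. Hence an open set of initial points converges to the saddle $0$ of $H$.

## 7 Conclusion.

Comparability of the costs with the Riemannian distance is enough for alternating play to converge on a Morse potential. Adding the triangle inequality makes the limit almost surely a strict local Nash equilibrium for generic $C^2$ potentials, and an arbitrarily small relaxation of that inequality can destroy this conclusion.

The generic set in Theorem 4.1 depends on the costs, the weights and the initial distribution. The perturbations in Proposition 4.1 are small in $C^2$, but we have no control of their higher derivatives. We do not know whether the theorem holds for all quasi distances in the $C^r$ topology with $r>2$, or for nonsmooth individual payoffs.
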